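# A posteriori error estimates for nonsmooth semilinear optimal control problems with transversal states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual estimator of Allendes, Fuica, Otárola, and Quero for a control–constrained semilinear elliptic problem on two and three dimensional Lipschitz polytopes. Its reliability is known for monotone $C^2$ nonlinearities, under a second order condition and a smallness assumption on the adjoint error in the maximum norm. We add to such a nonlinearity an arbitrary Lipschitz function of the state, which need be neither differentiable nor monotone. We assume a second order condition, a transversality condition that is automatic in the $C^2$ case, and a constraint qualification that is automatic in the monotone case. We then prove reliability on all shape regular meshes, for all solutions of the discrete optimality system in an $L^2$ neighborhood of the exact solution. No maximum norm bound on the discrete variables is needed. Under strict complementarity and a slightly stronger transversality condition, the reliability constant of the Poisson problem is recovered as the mesh size and the estimator tend to zero. Without transversality, reliability can fail for monotone $C^{1,\alpha}$ nonlinearities, for every $\alpha<1$.

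## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded and connected Lipschitz polytope, possibly nonconvex. Given $\nu>0$, $y_\Omega\in L^2(\Omega)$, and real numbers $\mathtt a<\mathtt b$, we minimize

$$J(y,u):=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$

subject to

$$-\Delta y+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

$$u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\text{ a.e.}\}.\tag{1.3}$$

The state and adjoint state are approximated by piecewise linear functions and the control by piecewise constants. We ask which properties of $a$ and of the discrete solution are needed for a residual estimator to bound the error.

For smooth monotone $a$, the a priori analysis goes back to [2]. For the nonsmooth model $a(y)=\max\{0,y\}$, optimality conditions of first and second order are derived in [5] and [15], respectively. A priori error estimates for a quasilinear problem with a piecewise smooth coefficient are given in [6].

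For a posteriori estimates in the linear–quadratic case we refer to [10] and [8]. Semilinear problems were treated in [12] under a local convexity assumption, and the numerical verification of second order conditions is studied in [16]. The closest result to ours is due to Allendes, Fuica, Otárola, and Quero [1, Theorem 9]. They consider a monotone $a$ of class $C^2$ and a local solution satisfying a second order sufficient condition. They prove that an estimator $\mathcal E_{ocp}$ bounds the error in $H_0^1\times H_0^1\times L^2$, provided that

$$\|\bar p-\bar p_{\mathscr T}\|_{L^\infty(\Omega)}\le\delta,\tag{1.4}$$

where $\delta$ is determined by the second order condition. Their proof also uses a Lipschitz constant of $\partial a/\partial y$ on the range of the discrete state, so the constant it yields depends on $\|\bar y_{\mathscr T}\|_{L^\infty(\Omega)}$. This difficulty persists in the recent work [7] on unregularized problems, where it is met by assuming that $\partial a/\partial y$ is bounded; see [7, Remark 4.2]. We know of no reliability result for (1.1)–(1.3) with a nondifferentiable nonlinearity.

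We take $a=a_0+g$, where $a_0$ satisfies the assumptions of [1] and $g:\mathbb R\to\mathbb R$ is any Lipschitz function. Keeping the estimator and a second order condition, we improve [1, Theorem 9] in four ways.

1. *Smoothness.* The derivative $g'$ may be an arbitrary bounded measurable function on the levels that the optimal state crosses transversally. The precise hypothesis is (T) in section 4.2.
2. *Monotonicity.* The linearized state operator may be indefinite. It may even be singular if the control constraints are inactive somewhere. For nonmonotone $g$, our statements concern solutions of the continuous and discrete optimality systems.
3. *Maximum norms.* Condition (1.4) is replaced by an $L^2$ condition that only excludes the other stationary points. The constant is independent of $\|\bar y_{\mathscr T}\|_{L^\infty(\Omega)}$, however fast $a_0$ grows.
4. *The constant.* Under strict complementarity and a slightly stronger form of (T), the constant becomes independent of $a$, $\nu$, and the second order condition as the mesh size and the estimator tend to zero.

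Items 1–3 are Theorem 5.4 and item 4 is Theorem 6.1. Items 3 and 4 improve [1] already for $g=0$. Theorem 7.1 shows that (T) cannot be omitted.

The main obstacle is the coefficient $g'(y)$ in the adjoint equation. For $g=\max\{0,\cdot\}$, a state error of size $\varepsilon$ typically changes it by $\varepsilon^{1/2}$ in $L^2(\Omega)$. For a general Lipschitz $g$ there is no rate at all. The chain rule, however, gives

$$(g'(y)-g'(\bar y))\nabla\bar y=\nabla(g(y)-g(\bar y))-g'(y)\nabla(y-\bar y).$$

Wherever one can divide by $\nabla\bar y$, the change is therefore of order $\varepsilon$ in $H^{-1}(\Omega)$.

Sections 2 and 3 contain notation and preliminaries. Section 4 treats optimality conditions and transversality. Reliability is proved in section 5, the constant is studied in section 6, and section 7 contains the counterexample.

## 2. Notation and assumptions

### 2.1. Notation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The space $V:=H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|$, and $\|\cdot\|_*$ is the norm of $V'$. Constants hidden in $\lesssim$ never depend on the mesh or on the index of a sequence.

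Let $D:=\{v\in V:\Delta v\in L^2(\Omega)\}$, with norm $\|\Delta v\|$. This space embeds continuously into $C(\bar\Omega)$ and $H^2_{loc}(\Omega)$, and compactly into $V$. The embedding $V\hookrightarrow L^4(\Omega)$ is also compact. For $p\in D$ and $\phi\in V\cap L^\infty(\Omega)$, the product rule gives the Caccioppoli identity and bound

$$\|\nabla(\phi p)\|^2=\|p\nabla\phi\|^2-(\Delta p,\phi^2p)\lesssim\|\Delta p\|^2\|\nabla\phi\|^2.\tag{2.1}$$

A measurable function $W\ge0$ is a *Hardy weight* if $\int_\Omega Ww^2\lesssim\|\nabla w\|^2$ for all $w\in V$. We use four examples: nonnegative functions in $L^2(\Omega)$; the function $\operatorname{dist}(\cdot,\partial\Omega)^{-2}$; the function $|x-x_0|^{-2}$ when $d=3$; and, by (2.1), the function $|\nabla p|^2$ with $p\in D$.

### 2.2. Assumptions

Throughout, $a(x,y)=a_0(x,y)+g(y)$. Primes denote derivatives in $y$, and we suppress the argument $x$. We assume:

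- **(A.1)** $a_0$ is a Carathéodory function, $C^2$ in $y$, with $a_0(\cdot,0)\in L^2(\Omega)$.
- **(A.2)** $a_0'\ge0$.
- **(A.3)** $a_0'$ and $a_0''$ are bounded on $\Omega\times[-M,M]$ for every $M>0$.
- **(A.4)** $g$ is Lipschitz on $\mathbb R$, with constant $L$.

The setting of [1] is $g=0$. Other examples are $a=\max\{0,y\}$ and $a=y^3-\lambda y$ with any $\lambda\in\mathbb R$.

We fix a closed set $\Sigma\subset\mathbb R$ such that $g\in C^2(\mathbb R\setminus\Sigma)$. Both $\Sigma=\emptyset$ and $\Sigma=\mathbb R$ are allowed. Set $\Lambda:=\infty$ on $\Sigma$ and

$$\Lambda(s):=\frac{2L}{r_s}+\max_{|t-s|\le r_s}|g''(t)|,\qquad r_s:=\tfrac12\min\{1,\operatorname{dist}(s,\Sigma)\},\qquad s\notin\Sigma.\tag{2.2}$$

We use the convention $0\cdot\infty=0$.

## 3. Semilinear problem

### 3.1. Weak formulation

Let $\varphi$ be a Carathéodory function with $\varphi(\cdot,0)\in L^2(\Omega)$ that is nondecreasing and locally Lipschitz in $y$, uniformly in $x$. For $f\in L^2(\Omega)$, the equation $-\Delta y+\varphi(y)=f$ has a unique solution $y\in D$, and

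$$\|\nabla y\|+\|y\|_{L^\infty(\Omega)}\le C_\Omega\|f-\varphi(\cdot,0)\|;\tag{3.1}$$

see [17, Chapter 4] and [1, Theorem 1]. By monotonicity, for $y_1,y_2\in V\cap L^\infty(\Omega)$,

$$\|\nabla(y_1-y_2)\|\le\|-\Delta(y_1-y_2)+\varphi(y_1)-\varphi(y_2)\|_*.\tag{3.2}$$

### 3.2. Slopes

Let $y\in V$. We recall two classical facts. First, $\nabla y=0$ a.e. on the preimage of any null subset of $\mathbb R$ [11, Theorem 6.19]. Second, $g(y)\in H^1(\Omega)$, with gradient $g'(y)\nabla y$ on $\{\nabla y\ne0\}$ and zero elsewhere [13]. In particular, $g$ is differentiable at $y(x)$ for a.e. $x$ in

$$\Omega_y:=\{\nabla y\ne0\}\cup\{y\notin\Sigma\}.$$

A *slope along $y$* is a measurable function $\chi$ with values in $[\operatorname{ess\,inf}g',\operatorname{ess\,sup}g']$ such that $\chi=g'(y)$ a.e. in $\Omega_y$. Every slope satisfies

$$\nabla g(y)=\chi\nabla y.\tag{3.3}$$

The next lemma is a form of the continuity theorem of Marcus and Mizel [14].

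**Lemma 3.1 (convergence of slopes).** *Let $y_k\to y$ in $V$ and let $\chi_k$ be a slope along $y_k$. Then $\chi_k\to g'(y)$ in $L^2(\Omega_y)$. In particular, every weak-star limit point of $(\chi_k)$ is a slope along $y$.*

*Proof.* It suffices to consider a subsequence for which $y_k\to y$ a.e. and $\chi_k$, $\chi_k^2$ have weak-star limits $\xi_1$, $\xi_2$. On $\{y\notin\Sigma\}$, we have $\chi_k\to g'(y)$ a.e.

Let $G(t):=\int_0^t(g')^2$. Passing to the limit in $\nabla g(y_k)=\chi_k\nabla y_k$ and $\nabla G(y_k)=\chi_k^2\nabla y_k$, in the sense of distributions, gives $\xi_1=g'(y)$ and $\xi_2=g'(y)^2$ on $\{\nabla y\ne0\}$. On this set, $\chi_k$ thus converges weakly in $L^2$ and its norms converge to the norm of the limit. ∎

### 3.3. Finite element spaces

Let $\mathbb T$ be the family of all conforming simplicial meshes of $\Omega$ whose shape regularity constant is at most a fixed $\sigma$. For $\mathscr T\in\mathbb T$, set $h_T:=\operatorname{diam}T$ and $h_{\mathscr T}:=\max_Th_T$. The space $\mathbb V(\mathscr T)\subset V$ consists of the continuous piecewise linear functions. We denote by $\pi_{\mathscr T}$ the $L^2$ projection onto piecewise constants.

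## 4. A semilinear optimal control problem

### 4.1. First order optimality conditions and discretization

Let $\Pi(t):=\min\{\mathtt b,\max\{\mathtt a,t\}\}$. A *trial triple* is an element $\mathbf z=(y,p,u)$ of $(V\cap L^\infty(\Omega))\times V\times\mathbb U_{ad}$, together with a slope $\chi$ along $y$. Its residuals are

$$\rho_{st}:=-\Delta y+a(y)-u,\qquad \rho_{ad}:=-\Delta p+(a_0'(y)+\chi)p-(y-y_\Omega),\qquad \rho_{ct}:=u-\tilde u,$$

where $\tilde u:=\Pi(-p/\nu)$. We set

$$\mathcal R(\mathbf z):=\|\rho_{st}\|_*+\|\rho_{ad}\|_*+\|\rho_{ct}\|,\qquad |||\mathbf z|||:=\|\nabla y\|+\|\nabla p\|+\|u\|.$$

The triple is *stationary* if $\mathcal R(\mathbf z)=0$. In that case $y,p\in D$.

The discrete problem is to minimize $J$ over piecewise constant admissible controls and Galerkin solutions of (1.2) in $\mathbb V(\mathscr T)$. A trial triple is *discrete stationary* if $y,p\in\mathbb V(\mathscr T)$, the residuals $\rho_{st}$ and $\rho_{ad}$ vanish on $\mathbb V(\mathscr T)$, and $u=\Pi(-\pi_{\mathscr T}p/\nu)$.

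If $g$ is nondecreasing, every control $u$ has a unique state $\mathcal Su$ and a unique discrete state. We then write $j(u):=J(\mathcal Su,u)$. In this case, testing the equations with $y$ and $p$ bounds all discrete stationary triples in $|||\cdot|||$, uniformly in the mesh.

**Lemma 4.1 (first order necessary conditions).** *Let $g$ be nondecreasing. Every local solution of the continuous problem is part of a stationary triple. Every local solution of the discrete problem is part of a discrete stationary triple.*

*Proof.* We use Barbu's adapted penalization [3]. The argument is the same for both problems.

Let $\bar u$ be optimal among the admissible controls in a closed $L^2$ ball $B$ centered at $\bar u$. Replace $g$ by its mollification $g_\varepsilon$ and call the reduced cost $j_\varepsilon$. By monotonicity, the states change by $O(\varepsilon)$ in $V$, so $j_\varepsilon\to j$ uniformly. A minimizer $u_\varepsilon$ of $j_\varepsilon(u)+\|u-\bar u\|^2$ over the admissible controls in $B$ therefore converges to $\bar u$. For small $\varepsilon$, the smooth theory [17, Chapter 4] gives

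$$(p_\varepsilon+\nu u_\varepsilon+2(u_\varepsilon-\bar u),u-u_\varepsilon)\ge0\quad\text{for all admissible }u.$$

The states $y_\varepsilon$ converge to $\bar y$ in $V$. They are bounded in $L^\infty(\Omega)$, by (3.1) or, on a fixed mesh, by equivalence of norms. Along a subsequence, $p_\varepsilon\rightharpoonup\bar p$ in $V$ and $g_\varepsilon'(y_\varepsilon)$ has a weak-star limit $\bar\chi$. Pointwise convergence gives $\bar\chi=g'(\bar y)$ on $\{\bar y\notin\Sigma\}$. The identity $g'_\varepsilon(y_\varepsilon)\nabla y_\varepsilon=\nabla g_\varepsilon(y_\varepsilon)$ gives $\bar\chi\nabla\bar y=\nabla g(\bar y)$. Thus $\bar\chi$ is a slope.

We now pass to the limit in the adjoint equation and in the variational inequality. The limit inequality is equivalent to the projection formula. ∎

### 4.2. A transversality condition

Fix a stationary triple $\bar{\mathbf z}=(\bar y,\bar p,\bar u)$ with slope $\bar\chi$. We consider the following condition.

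> **(T)** The set $\{\bar y\in\Sigma,\ \nabla\bar y=0\}$ has measure zero, and there is $Z\in L^2_{loc}(\Omega)^d$ with $\operatorname{div}Z\in L^1_{loc}(\Omega)$ such that
> $$W:=|Z|^2+|\operatorname{div}Z|+|p_Z|\Lambda(\bar y),\qquad p_Z:=\bar p-Z\cdot\nabla\bar y,$$
> is a Hardy weight.

Under (T), the slope $\bar\chi=g'(\bar y)$ is unique, and $p_Z=0$ a.e. on $\{\bar y\in\Sigma\}$. If $g\in C^2(\mathbb R)$, then (T) holds with $\Sigma=\emptyset$, $Z=0$, and a bounded $W$.

The next result gives geometric criteria. Its hypothesis $\bar y\in C^1(\Omega)$ holds whenever $a_0(\cdot,0)\in L^r(\Omega)$ for some $r>d$.

**Proposition 4.2 (criteria for transversality).** *Let $\bar y\in C^1(\Omega)$ have no critical point in $\Omega$ with value in $\Sigma$. If $d=3$, we allow as exceptions nondegenerate critical points near which $\bar y$ is $C^2$. Then (T) holds in each of the following cases.*

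- *(a) $0\notin\Sigma$.*
- *(b) $0$ is an isolated point of $\Sigma$, $g''$ is bounded in a punctured neighborhood of $0$, and, at the points of $\Omega$ near $\partial\Omega$, $\bar y\ne0$ and $|\bar p|\lesssim|\bar y|$.*
- *(c) $\bar y$ has a $C^2$ extension to a neighborhood of $\partial\Omega$, and its critical points on $\partial\Omega$ are nondegenerate.*

*In cases (a) and (b), if there are no exceptional points, one can take $W\in L^2(\Omega)$.*

*Proof.* Let $\Gamma:=\{x\in\Omega:\bar y(x)\in\Sigma\}$, and add $\partial\Omega$ to $\Gamma$ in case (c). Then $\Gamma$ is compact, and the critical points on it form a finite set $P$. Choose a smooth cutoff $\theta$, equal to one near $\Gamma$, whose support contains no other critical point. In cases (a) and (b) take $\operatorname{supp}\theta\subset\Omega$. Set

$$Z:=\theta\bar p\,\frac{\nabla\bar y}{|\nabla\bar y|^2},\qquad\varrho:=\min\{1,\operatorname{dist}(\cdot,P)\}.$$

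On $\Omega\cap\operatorname{supp}\theta$ we have $|\nabla\bar y|\gtrsim\varrho$, and hence

$$|Z|^2+|\operatorname{div}Z|\lesssim\varrho^{-2}(1+|\nabla^2\bar y|)+|\nabla\bar p|^2.$$

Interior points of $P$ carry no mass of $\operatorname{div}Z$, since there $d=3$ and $|Z|\lesssim\varrho^{-1}$. The Hessian of $\bar y$ is bounded near $P$ and square integrable on $\Omega\cap\operatorname{supp}\theta$. The left-hand side is therefore a Hardy weight, by the examples in section 2.1.

Finally, $p_Z=(1-\theta)\bar p$, and $|p_Z|\Lambda(\bar y)$ is bounded. In case (b) this uses $\Lambda(\bar y)\lesssim|\bar y|^{-1}$ near $\partial\Omega$. The last assertion follows from $\bar y,\bar p\in H^2_{loc}(\Omega)$. ∎

Under (T), define a bounded symmetric bilinear form on $V$ by

$$\mathcal B(\zeta,w):=-\int_\Omega\bar\chi\,\big(\zeta w\operatorname{div}Z+\zeta Z\cdot\nabla w+wZ\cdot\nabla\zeta\big)+\int_{\{\bar y\notin\Sigma\}}p_Z\,g''(\bar y)\zeta w.\tag{4.1}$$

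If $g\in C^2(\mathbb R)$, it equals $\int_\Omega\bar pg''(\bar y)\zeta w$. If $g=\max\{0,\cdot-s\}$ and $\{\bar y=s\}\subset\Omega$ is a compact regular level set, it equals $\int_{\{\bar y=s\}}\bar p\zeta w/|\nabla\bar y|$. It thus plays the role of the curvature terms in [6, 15], without requiring piecewise smoothness.

**Lemma 4.3 (linearization of the slope).** *Assume (T). For every $y\in V\cap L^\infty(\Omega)$ and every slope $\chi$ along $y$,*

$$\|(\chi-\bar\chi)\bar p\|_*\lesssim\|\nabla(y-\bar y)\|.\tag{4.2}$$

*If $(y_k,\chi_k)$ are such pairs, $0<t_k\to0$, and $(y_k-\bar y)/t_k\rightharpoonup\zeta$ in $V$, then*

$$t_k^{-1}(\chi_k-\bar\chi)\bar p\rightharpoonup\mathcal B(\zeta,\cdot)\quad\text{in }V'.\tag{4.3}$$

*If, in addition, $W\in L^2(\Omega)$ and $\zeta=0$, this convergence is strong.*

*Proof.* We proceed in three steps.

*Step 1.* Let $e:=y-\bar y$. Write $g(y)-g(\bar y)=\gamma e$, with $\gamma:=\bar\chi$ where $e=0$. On $\{\bar y\notin\Sigma\}$ write $\chi-\bar\chi=\lambda e$, with $\lambda:=g''(\bar y)$ where $e=0$. Set $\lambda:=0$ on $\{\bar y\in\Sigma\}$. Then $|\gamma|\le L$. Distinguishing the cases $|e|\le r_{\bar y}$ and $|e|>r_{\bar y}$ in (2.2) gives $|\lambda|\le\Lambda(\bar y)$, so $|p_Z\lambda|\le W$.

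By (3.3),

$$(\chi-\bar\chi)\nabla\bar y=\nabla(g(y)-g(\bar y))-\chi\nabla e.$$

Multiply by $wZ$, with $w\in C_c^\infty(\Omega)$, and integrate the first term on the right by parts. This is justified by mollifying $g(y)-g(\bar y)\in V\cap L^\infty(\Omega)$. Since $\bar p=Z\cdot\nabla\bar y+p_Z$, we obtain

$$((\chi-\bar\chi)\bar p,w)=-\int_\Omega\gamma e\,(w\operatorname{div}Z+Z\cdot\nabla w)-\int_\Omega\chi wZ\cdot\nabla e+\int_\Omega p_Z\lambda ew.\tag{4.4}$$

The right-hand side is bounded by

$$(L+1)\big(\|W^{1/2}e\|+\|\nabla e\|\big)\big(\|W^{1/2}w\|+\|\nabla w\|\big).$$

This proves (4.2) and extends (4.4) to all $w\in V$.

*Step 2.* Let $\zeta_k:=(y_k-\bar y)/t_k$. By Lemma 3.1, it suffices to consider subsequences along which $y_k\to\bar y$ and $\chi_k\to\bar\chi$ a.e. Since $g$ is differentiable at $\bar y(x)$ for a.e. $x$, we also have $\gamma_k\to\bar\chi$ a.e. Moreover, $\lambda_k\to g''(\bar y)$ a.e. on $\{\bar y\notin\Sigma\}$.

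Divide (4.4) by $t_k$ and fix $w$. Each integrand is a product of two factors. The first is $W^{1/2}\zeta_k$ or $\nabla\zeta_k$, which converges weakly in $L^2$. The second converges a.e. and is dominated by $(L+1)(W^{1/2}|w|+|\nabla w|)$, so it converges strongly in $L^2$. This proves (4.3).

*Step 3.* Let $W\in L^2(\Omega)$ and $\zeta=0$. Then $\zeta_k\to0$ in $L^4(\Omega)$, so $W^{1/2}\zeta_k\to0$ in $L^2(\Omega)$. The first and third terms of (4.4), divided by $t_k$, thus tend to zero in $V'$. The function $\chi_kZ\cdot\nabla\zeta_k$ is bounded in $L^{4/3}(\Omega)$, which embeds compactly into $V'$. The weak convergence (4.3) is therefore strong. ∎

By (4.3), the form $\mathcal B$ does not depend on the choice of $Z$.

### 4.3. Second order optimality condition

Let $\bar c:=a_0'(\bar y)+\bar\chi$ and $\mathcal L:=-\Delta+\bar c:V\to V'$. The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Omega)$ with $v\ge0$ on $\{\bar u=\mathtt a\}$, $v\le0$ on $\{\bar u=\mathtt b\}$, and $v=0$ on $\{\bar p+\nu\bar u\ne0\}$. Define

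$$\mathcal Q(\zeta,v):=\|\zeta\|^2+\nu\|v\|^2-(a_0''(\bar y)\bar p\zeta,\zeta)-\mathcal B(\zeta,\zeta).$$

Our second order condition and constraint qualification are as follows.

> **(S)** $\mathcal Q(\zeta,v)>0$ for all $(\zeta,v)\in V\times C_{\bar u}$ with $\mathcal L\zeta=v$ and $\zeta\ne0$.
>
> **(Q)** Either $\mathcal L$ is injective, or the open set $\{\mathtt a<\bar u<\mathtt b\}$ is nonempty.

Condition (Q) always holds if $a$ is nondecreasing. Optimality systems with singular $\mathcal L$, including the uniqueness of the adjoint state, are studied in [19]. For $g=0$, condition (S) reads $j''(\bar u)v^2>0$ on $C_{\bar u}\setminus\{0\}$, as in [1]. More generally, it has the following derivative-free form.

**Theorem 4.4 (equivalent optimality condition).** *Let $g$ be nondecreasing and let $\bar{\mathbf z}$ satisfy (T). Then (S) holds if and only if there is $\mu>0$ such that*

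$$j(u)\ge j(\bar u)+\tfrac\mu2\|u-\bar u\|^2\quad\text{for all }u\in\mathbb U_{ad}\text{ near }\bar u\text{ in }L^2(\Omega).\tag{4.5}$$

*Proof.* We first expand $j$ and then use the standard argument for polyhedric sets [4].

*Step 1.* Let $u_k=\bar u+t_kv_k\in\mathbb U_{ad}$, with $0<t_k\to0$ and $v_k\rightharpoonup v$. Set $y_k:=\mathcal Su_k$ and $\zeta_k:=(y_k-\bar y)/t_k$. Then $-\Delta\zeta_k+c_k\zeta_k=v_k$, where the difference quotients $c_k\ge0$ of $a$ are uniformly bounded. Hence $\zeta_k$ is bounded in $D$, $c_k\to\bar c$ in measure, and $\zeta_k\to\zeta:=\mathcal L^{-1}v$ in $V$. The state and adjoint equations give

$$j(u_k)-j(\bar u)=t_k(\bar p+\nu\bar u,v_k)+\tfrac{t_k^2}2\big(\|\zeta_k\|^2+\nu\|v_k\|^2\big)-\big(a(y_k)-a(\bar y)-t_k\bar c\zeta_k,\bar p\big).$$

Extend $g'$ by the value $\operatorname{ess\,inf}g'$ to the points where $g$ is not differentiable. Then $g'(y)$ is a slope along every $y$. The contribution of $g$ to the last inner product is

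$$t_k^2\int_0^1\big(t_k^{-1}[g'(\bar y+st_k\zeta_k)-\bar\chi]\bar p,\zeta_k\big)\,ds.$$

By Lemma 4.3, the integrand is uniformly bounded and tends to $s\mathcal B(\zeta,\zeta)$. Treating $a_0$ by Taylor's formula, we obtain

$$j(u_k)-j(\bar u)=t_k(\bar p+\nu\bar u,v_k)+\tfrac{t_k^2}2\big[\mathcal Q(\zeta,v)+\nu(\|v_k\|^2-\|v\|^2)+o(1)\big].\tag{4.6}$$

*Step 2.* Assume (S). If (4.5) fails, there is such a sequence with $\|v_k\|=1$ and $j(u_k)-j(\bar u)\le t_k^2/k$. Since $(\bar p+\nu\bar u)v_k\ge0$ a.e., (4.6) yields $v\in C_{\bar u}$ and $\mathcal Q(\zeta,v)+\nu(1-\|v\|^2)\le0$. This is impossible both for $v\ne0$ and for $v=0$.

*Step 3.* Assume (4.5) and let $v\in C_{\bar u}$. The functions $v^n:=n(\Pi(\bar u+v/n)-\bar u)$ belong to $C_{\bar u}$ and converge to $v$. Moreover, $\bar u+tv^n\in\mathbb U_{ad}$ for $0\le t\le1/n$. By (4.6), $\mathcal Q(\mathcal L^{-1}v^n,v^n)\ge\mu\|v^n\|^2$. Letting $n\to\infty$ proves (S). ∎

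**Remark 4.5 (nowhere smooth nonlinearities).** The hypotheses can be met by every nondecreasing Lipschitz $g$, with $\Sigma=\mathbb R$. Let $\Omega=(0,1)^3$, $\bar y=\prod_i\sin(\pi x_i)$, $\bar p=\varepsilon\bar y$, and $\bar u=\Pi(-\bar p/\nu)$. Define $a_0=a_0(x)$ and $y_\Omega$ by the state and adjoint equations. The field $X:=\nabla\bar y/\bar y=\pi(\cot\pi x_i)_i$ satisfies $|\nabla X|\lesssim1+|X|^2$ and $|X|\gtrsim|x-x_0|$, where $x_0$ is the center of the cube. With $Z:=\varepsilon X/|X|^2$ we get $p_Z=0$ and $W\lesssim|x-x_0|^{-2}$, so (T) holds. Since $\mathcal B=O(\varepsilon)$, condition (S) holds for small $\varepsilon$.

## 5. A posteriori error analysis: Reliability estimates

For a discrete stationary triple $\bar{\mathbf z}_{\mathscr T}=(\bar y_{\mathscr T},\bar p_{\mathscr T},\bar u_{\mathscr T})$ with slope $\chi_{\mathscr T}$, define

$$\mathcal E_{st}^2:=\sum_{T\in\mathscr T}\Big(h_T^2\|\bar u_{\mathscr T}-a(\bar y_{\mathscr T})\|^2_{L^2(T)}+h_T\|[\![\nabla\bar y_{\mathscr T}\cdot\mathbf n]\!]\|^2_{L^2(\partial T\setminus\partial\Omega)}\Big),$$

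$$\mathcal E_{ad}^2:=\sum_{T\in\mathscr T}\Big(h_T^2\|\bar y_{\mathscr T}-y_\Omega-(a_0'(\bar y_{\mathscr T})+\chi_{\mathscr T})\bar p_{\mathscr T}\|^2_{L^2(T)}+h_T\|[\![\nabla\bar p_{\mathscr T}\cdot\mathbf n]\!]\|^2_{L^2(\partial T\setminus\partial\Omega)}\Big),$$

$$\mathcal E_{ct}:=\|\bar u_{\mathscr T}-\Pi(-\bar p_{\mathscr T}/\nu)\|,\qquad\mathcal E_{ocp}^2:=\mathcal E_{st}^2+\mathcal E_{ad}^2+\mathcal E_{ct}^2.$$

Here $[\![\cdot]\!]$ is the jump across a side. This is the estimator of [1], with $a_0'+\chi_{\mathscr T}$ in place of $\partial a/\partial y$.

Let $C_P=C_P(\Omega,\sigma)$ be the reliability constant of the residual estimator for the Poisson problem [18]. Both $\bar y_{\mathscr T}$ and $\bar p_{\mathscr T}$ are Galerkin solutions of Poisson problems whose right-hand sides are the element residuals above. Therefore

$$\|\rho_{st}\|_*\le C_P\mathcal E_{st},\qquad\|\rho_{ad}\|_*\le C_P\mathcal E_{ad},\qquad\|\rho_{ct}\|=\mathcal E_{ct}.\tag{5.1}$$

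It remains to bound the error by $\mathcal R$, which we do for arbitrary trial triples. Modifying the auxiliary variables of [1], we associate with $\mathbf z=(y,p,u)$ the solutions $\hat y,\hat p\in D$ of

$$-\Delta\hat y+a_0(\hat y)=u-g(y),\qquad-\Delta\hat p+a_0'(\hat y)\hat p=y-y_\Omega-\chi p.\tag{5.2}$$

If $\|y\|+\|p\|\le R$, then (3.1) and (A.3) bound $\hat y$ and $\hat p$ in $D$ in terms of $R$ and the data. Moreover,

$$\begin{aligned}-\Delta(y-\hat y)+a_0(y)-a_0(\hat y)&=\rho_{st},\\-\Delta(p-\hat p)+a_0'(y)p-a_0'(\hat y)\hat p&=\rho_{ad}.\end{aligned}\tag{5.3}$$

We have no bound on the coefficient $a_0'(y)$. The next lemma avoids it by cutting off $\hat p$ where $y$ is large.

**Lemma 5.1 (estimates for the auxiliary variables).** *Let $\mathbf z$ be a trial triple with $\|y\|+\|p\|\le R$. Then, for every $m\ge1$,*

$$\|\nabla(y-\hat y)\|\le\|\rho_{st}\|_*,\qquad\|\nabla(p-\hat p)\|\le\|\rho_{ad}\|_*+\frac Km\|\rho_{st}\|_*+K_m\|y-\hat y\|.\tag{5.4}$$

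*The constant $K$ depends only on $R$ and the data, and $K_m$ depends in addition on $m$. Neither depends on $\|y\|_{L^\infty(\Omega)}$.*

*Proof.* The first bound follows from (5.3) and (3.2). Set

$$\phi:=\min\{1,|y-\hat y|/m\},\qquad p^\circ:=(1-\phi)\hat p.$$

By (2.1), $\|\nabla(\phi\hat p)\|\lesssim m^{-1}\|\rho_{st}\|_*$. The second equation in (5.3) can be written as

$$(-\Delta+a_0'(y))(p-p^\circ)=\rho_{ad}-\Delta(\phi\hat p)+F,\qquad F:=a_0'(\hat y)\phi\hat p+(a_0'(\hat y)-a_0'(y))p^\circ.$$

Wherever $p^\circ\ne0$, we have $|y|\le\|\hat y\|_{L^\infty(\Omega)}+m$. Hence (A.3) gives $|F|\le C(m)|y-\hat y|$. Testing with $p-p^\circ$ and using $a_0'(y)\ge0$, we obtain

$$\|\nabla(p-p^\circ)\|\le\|\rho_{ad}\|_*+\|\nabla(\phi\hat p)\|+K_m\|y-\hat y\|.$$

Since $p-\hat p=(p-p^\circ)-\phi\hat p$, the claim follows. ∎

**Lemma 5.2 (a Gårding inequality).** *Let $\bar{\mathbf z}$ satisfy (T). Every trial triple with $\|y\|+\|p\|\le R$ satisfies, with constants depending on $R$,*

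$$\|\nabla(\hat y-\bar y)\|+\|\nabla(\hat p-\bar p)\|\lesssim\|u-\bar u\|_*+\|y-\bar y\|+\|p-\bar p\|+\|(\chi-\bar\chi)\bar p\|_*,\tag{5.5}$$

$$|||\mathbf z-\bar{\mathbf z}|||\lesssim\mathcal R(\mathbf z)+\|y-\bar y\|+\|p-\bar p\|.\tag{5.6}$$

*Proof.* Subtracting the equations for $\bar{\mathbf z}$ from (5.2) gives

$$-\Delta(\hat y-\bar y)+a_0(\hat y)-a_0(\bar y)=u-\bar u-(g(y)-g(\bar y)),\tag{5.7}$$

$$(-\Delta+a_0'(\hat y))(\hat p-\bar p)=y-\bar y-\chi(p-\bar p)-(a_0'(\hat y)-a_0'(\bar y))\bar p-(\chi-\bar\chi)\bar p.\tag{5.8}$$

By (5.7) and (3.2), $\|\nabla(\hat y-\bar y)\|\lesssim\|u-\bar u\|_*+\|y-\bar y\|$. Testing (5.8) with $\hat p-\bar p$ and using the boundedness of $\hat y$ then gives (5.5).

Let $M$ denote the right-hand side of (5.6). Since $\Pi$ is Lipschitz, $\|u-\bar u\|\lesssim M$. The bound for $\hat y-\bar y$ and (5.4) give $\|\nabla(y-\bar y)\|\lesssim M$. Finally, (4.2), (5.5), and (5.4) with $m=1$ give $\|\nabla(p-\bar p)\|\lesssim M$. ∎

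The following compactness argument is of a type familiar from the stability theory of optimality systems [4]. Lemmas 4.3 and 5.1 make it applicable here.

**Lemma 5.3 (limits of rescaled errors).** *Let $\bar{\mathbf z}$ satisfy (T), (S), and (Q). Let $0<t_k\to0$, and let $\mathbf z_k$ be trial triples with $|||\mathbf z_k-\bar{\mathbf z}|||\lesssim t_k$. Suppose that*

$$\frac{y_k-\hat y_k}{t_k}\rightharpoonup0,\quad\frac{p_k-\hat p_k}{t_k}\rightharpoonup0\ \text{ in }V,\qquad\frac{u_k-\tilde u_k}{t_k}\rightharpoonup0\ \text{ in }L^2(\Omega).\tag{5.9}$$

*Then $(y_k-\bar y)/t_k\rightharpoonup0$ and $(p_k-\bar p)/t_k\rightharpoonup0$ in $V$.*

*Proof.* Let $\zeta$ and $q$ be weak limits of these two sequences along a subsequence. The convergence is strong in $L^2(\Omega)$. By (5.9), $(\hat y_k-\bar y)/t_k$ and $(\hat p_k-\bar p)/t_k$ have the same limits. We show that $\zeta=q=0$.

*Step 1.* Set $\bar\ell:=-\bar p/\nu$. The Lipschitz continuity of $\Pi$ and dominated convergence give $(\tilde u_k-\bar u)/t_k\to v$ in $L^2(\Omega)$, where

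$$v=\begin{cases}-q/\nu&\text{on }\{\mathtt a<\bar\ell<\mathtt b\},\\ \max\{0,-q/\nu\}&\text{on }\{\bar\ell=\mathtt a\},\\ \min\{0,-q/\nu\}&\text{on }\{\bar\ell=\mathtt b\},\\0&\text{elsewhere.}\end{cases}$$

Thus $v\in C_{\bar u}$ and $(q,v)=-\nu\|v\|^2$. By (5.9), $(u_k-\bar u)/t_k\rightharpoonup v$.

*Step 2.* Divide (5.7) and (5.8) by $t_k$. The functions $\hat y_k$ are uniformly bounded, so the difference quotients of $a_0$, $a_0'$, and $g$ in these equations are uniformly bounded. They converge in measure to $a_0'(\bar y)$, $a_0''(\bar y)$, and $\bar\chi$, respectively. By Lemma 3.1, $\chi_k\to\bar\chi$ in measure. Using (4.3) for the last term of (5.8), we obtain

$$\mathcal L\zeta=v,\qquad\mathcal Lq=\zeta-a_0''(\bar y)\bar p\zeta-\mathcal B(\zeta,\cdot).$$

*Step 3.* Test the second equation with $\zeta$. Since $\langle\mathcal Lq,\zeta\rangle=(q,v)=-\nu\|v\|^2$, we get $\mathcal Q(\zeta,v)=0$. By (S), $\zeta=0$. Hence $v=0$ and $\mathcal Lq=0$.

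If $\mathcal L$ is injective, then $q=0$. Otherwise, by (Q) and Step 1, $q$ vanishes on a nonempty open set. A solution of $-\Delta q+\bar cq=0$ with bounded $\bar c$ that vanishes on a nonempty open subset of a connected domain vanishes identically [9]. So $q=0$ in this case as well. ∎

We can now prove the main result.

**Theorem 5.4 (global reliability).** *Assume (A.1)–(A.4), and let $\bar{\mathbf z}$ be a stationary triple satisfying (T), (S), and (Q). Let $\mathcal N\subset L^2(\Omega)^2$ be a bounded closed set that contains the pair $(y,p)$ of no stationary triple other than $\bar{\mathbf z}$. Every sufficiently small closed ball centered at $(\bar y,\bar p)$ is such a set.*

*Then, for every $\mathscr T\in\mathbb T$ and every discrete stationary triple with $(\bar y_{\mathscr T},\bar p_{\mathscr T})\in\mathcal N$,*

$$\|\nabla(\bar y-\bar y_{\mathscr T})\|+\|\nabla(\bar p-\bar p_{\mathscr T})\|+\|\bar u-\bar u_{\mathscr T}\|\le C\,\mathcal E_{ocp}.\tag{5.10}$$

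*The constant depends only on the data, $\bar{\mathbf z}$, $\mathcal N$, and $\sigma$.*

*Proof.* For a trial triple, write $t(\mathbf z):=\|y-\bar y\|+\|p-\bar p\|$. We proceed in three steps.

*Step 1.* We claim that there is $r>0$ such that $t(\mathbf z)\lesssim\mathcal R(\mathbf z)$ whenever $t(\mathbf z)\le r$. Otherwise, there are trial triples with $0<t_k:=t(\mathbf z_k)\to0$ and $\mathcal R(\mathbf z_k)=o(t_k)$. By (5.6), $|||\mathbf z_k-\bar{\mathbf z}|||\lesssim t_k$. By (5.4), the limits (5.9) hold, even strongly. Lemma 5.3 and the compactness of $V\hookrightarrow L^2(\Omega)$ then give $t_k=o(t_k)$, which is absurd.

In particular, no other stationary triple satisfies $t(\mathbf z)\le r$. This proves the assertion about small balls.

*Step 2.* Let $\mathbf z_k$ be trial triples with $t(\mathbf z_k)$ bounded and $\mathcal R(\mathbf z_k)\to0$. The functions $\hat y_k,\hat p_k$ are bounded in $D$. Along a subsequence, they converge in $V$ to some $y,p\in D$. By (5.4), so do $y_k,p_k$, and then $u_k\to u:=\Pi(-p/\nu)$ in $L^2(\Omega)$. By Lemma 3.1, a further subsequence of $\chi_k$ has a weak-star limit that is a slope along $y$. Passing to the limit in (5.2) shows that $(y,p,u)$ is stationary.

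Since $\mathcal N$ is closed, it follows that $\mathcal R$ has a positive lower bound on the trial triples with $(y,p)\in\mathcal N$ and $t(\mathbf z)\ge r$.

*Step 3.* As $\mathcal N$ is bounded, Steps 1 and 2 give $t(\mathbf z)\lesssim\mathcal R(\mathbf z)$ whenever $(y,p)\in\mathcal N$. Estimates (5.6) and (5.1) now yield (5.10). ∎

**Remark 5.5 (comparison with [1]).** Theorem 5.4 contains [1, Theorem 9]. For $g=0$, conditions (T) and (Q) are automatic and (S) is the second order condition used there. Take

$$\mathcal N:=\{(y,p):\|y\|\le R,\ \|p-\bar p\|_{L^\infty(\Omega)}\le\delta\},$$

where $\delta$ is as in (1.4) and $R$ bounds all discrete states in $L^2(\Omega)$. The proof of [1, Theorem 7] uses only (1.4) and the projection formula. It thus applies to any stationary triple $(y,p,u)$ with $(y,p)\in\mathcal N$, and gives $\|u-\bar u\|^2\lesssim(j'(u)-j'(\bar u))(u-\bar u)\le0$. So $\mathcal N$ is admissible.

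In the monotone case, the result can be stated in terms of minimizers. Each discrete solution is accompanied by any discrete stationary triple provided by Lemma 4.1.

**Corollary 5.6 (local and global solutions).** *Let $g$ be nondecreasing. Let $\bar u$ satisfy the growth condition (4.5), and let its stationary triple satisfy (T).*

- *(i) There is $r>0$ such that (5.10) holds on every mesh, for every discrete local solution with $\|\bar u-\bar u_{\mathscr T}\|\le r$.*
- *(ii) If $\bar u$ is the unique global solution, there is $h_0>0$ such that (5.10) holds for every discrete global solution on every mesh with $h_{\mathscr T}\le h_0$.*

*Proof.* Condition (Q) is automatic and (S) follows from Theorem 4.4. If (i) or (ii) fails, there are discrete solutions with $|||\mathbf z_k-\bar{\mathbf z}|||>k\,\mathcal E_{ocp}(\mathbf z_k)$. In case (i), $u_k\to\bar u$. In case (ii), the solutions are global and $h_{\mathscr T_k}\to0$. The triples are bounded, so their estimators tend to zero. By Step 2 above, a subsequence converges to a stationary triple $(y,p,u)$.

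In case (i), $u=\bar u$. In case (ii), let $w_k$ be the Scott–Zhang interpolant of $\bar y$. It is uniformly bounded and converges to $\bar y$ in $V$. By monotonicity, the discrete state $y_k^*$ of $\pi_{\mathscr T_k}\bar u$ satisfies

$$\|\nabla(y_k^*-w_k)\|\le\|\pi_{\mathscr T_k}\bar u+\Delta w_k-a(w_k)\|_*\to0.$$

Hence $J(y,u)\le\lim J(y_k^*,\pi_{\mathscr T_k}\bar u)=j(\bar u)$, and again $u=\bar u$.

In both cases $y=\bar y$, and uniqueness of the slope gives $p=\bar p$. Theorem 5.4 then applies for large $k$, which is a contradiction. ∎

## 6. A posteriori error analysis: The reliability constant

The constant in (5.10) is not explicit. We now show that its dependence on the control problem disappears asymptotically. For linear–quadratic problems, this effect of compactness was identified in [8].

**Theorem 6.1 (asymptotic reliability constant).** *In the setting of Theorem 5.4, assume that (T) holds with $W\in L^2(\Omega)$, and that $\{\bar p=-\nu\mathtt a\}\cup\{\bar p=-\nu\mathtt b\}$ has measure zero. Let $\mathbf z_k$ be discrete stationary triples on meshes $\mathscr T_k\in\mathbb T$ with $(y_k,p_k)\in\mathcal N$, $h_{\mathscr T_k}\to0$, and $t_k:=\mathcal E_{ocp}(\mathbf z_k)\to0$. Then*

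$$\|\nabla(\bar y-y_k)\|\le C_P\mathcal E_{st}+o(t_k),\qquad\|\nabla(\bar p-p_k)\|\le C_P\mathcal E_{ad}+o(t_k),\qquad\|\bar u-u_k\|=\mathcal E_{ct}+o(t_k).$$

*Proof.* By Theorem 5.4, $|||\mathbf z_k-\bar{\mathbf z}|||\lesssim t_k$, so we may assume $t_k>0$. The first two steps verify (5.9).

*Step 1.* The functionals $\rho_{st,k}/t_k$ and $\rho_{ad,k}/t_k$ are bounded and vanish on $\mathbb V(\mathscr T_k)$. Since $h_{\mathscr T_k}\to0$, they tend weakly to zero in $V'$. By (5.4), $(y_k-\hat y_k)/t_k$ and $(p_k-\hat p_k)/t_k$ are bounded in $V$.

Given $w\in C_c^\infty(\Omega)$, test (5.3) with

$$w_k:=(1-\min\{1,|y_k-\hat y_k|\})\,w$$

and divide by $t_k$. We have $w_k\to w$ in $V$, and $y_k$ is uniformly bounded on $\{w_k\ne0\}$. The coefficients multiplied by $w_k$ therefore converge boundedly in measure.

The first equation shows that any weak limit $\xi$ of $(y_k-\hat y_k)/t_k$ solves $-\Delta\xi+a_0'(\bar y)\xi=0$. Hence $\xi=0$ and $\|y_k-\hat y_k\|=o(t_k)$. In the second equation,

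$$\big|((a_0'(y_k)-a_0'(\hat y_k))\hat p_k,w_k)\big|\lesssim\|y_k-\hat y_k\|=o(t_k).$$

So any weak limit of $(p_k-\hat p_k)/t_k$ solves the same homogeneous equation and also vanishes.

*Step 2.* Let $\ell_k:=-p_k/\nu$, and let $\omega_k$ be the union of the elements on which $\ell_k$ takes the value $\mathtt a$ or $\mathtt b$. Then

$$\|\operatorname{dist}(\bar\ell,\{\mathtt a,\mathtt b\})\|_{L^2(\omega_k)}\le\|\bar\ell-\ell_k\|+h_{\mathscr T_k}\|\nabla\ell_k\|\to0.$$

The function on the left is positive a.e., so $|\omega_k|\to0$. On every other element, $\Pi$ is affine on the range of $\ell_k$, and so $u_k-\tilde u_k$ has mean zero there. For $w\in L^2(\Omega)$, it follows that

$$|(u_k-\tilde u_k,w)|\le t_k\big(\|w-\pi_{\mathscr T_k}w\|+\|w\|_{L^2(\omega_k)}\big)=o(t_k).$$

*Step 3.* Lemma 5.3 now gives $\|y_k-\bar y\|+\|p_k-\bar p\|=o(t_k)$. Hence $\|\tilde u_k-\bar u\|=o(t_k)$, which proves the claim for the control. Together with Step 2, it also gives $\|u_k-\bar u\|_*=o(t_k)$. By the last assertion of Lemma 4.3, $\|(\chi_k-\bar\chi)\bar p\|_*=o(t_k)$. Thus (5.5) yields

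$$\|\nabla(\hat y_k-\bar y)\|+\|\nabla(\hat p_k-\bar p)\|=o(t_k).$$

The claim for the state follows from (5.4) and (5.1). For the adjoint state, the same estimates give

$$\limsup_{k\to\infty}t_k^{-1}\big(\|\nabla(\bar p-p_k)\|-C_P\mathcal E_{ad}\big)\le KC_P/m\qquad\text{for every }m\ge1.$$

Letting $m\to\infty$ concludes the proof. ∎

## 7. A counterexample without transversality

If the state is flat at a level where $g'$ fails to be Lipschitz, a small unresolved feature of the state can cause a much larger adjoint error. The next result shows that Corollary 5.6 is false without (T).

**Theorem 7.1 (failure of reliability).** *Let $\alpha\in(0,1)$, $\Omega=(0,1)^2$, and $\nu=1$. There are data satisfying (A.1)–(A.4), with a nondecreasing $g\in C^{1,\alpha}(\mathbb R)$, and uniformly shape regular meshes with $h_{\mathscr T_k}\to0$, with the following properties. The problem has a unique global solution, which satisfies (4.5). Any discrete local solutions $\mathbf z_k$, with $\chi_k=g'(y_k)$, satisfy*

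$$|||\mathbf z_k-\bar{\mathbf z}|||\to0,\qquad\mathcal E_{ocp}(\mathbf z_k)=o\big(\|\nabla(\bar p-p_k)\|\big),$$

*and $p_k\ne\bar p$ for large $k$.*

*Proof.* Write $[t]^s:=\operatorname{sgn}(t)|t|^s$. Define $g$ by $g(0)=0$ and $g'(t)=1+\operatorname{sgn}(t)\min\{1,|t|^\alpha\}$. We proceed in four steps.

*Step 1: the exact solution.* Choose disjoint closed dyadic squares $Q_k$ inside a square $Q\Subset\Omega$, and $p_0\in C_c^\infty(\Omega)$ with $p_0=1$ on $Q$. For small $H>0$, consider bisection meshes whose elements have diameter at most $H$ unless they lie in $Q_k$, and whose local size in $Q_k$ is comparable to $H+\operatorname{dist}(\cdot,\partial Q_k)$. These meshes are uniformly shape regular. We can fix an open disc $B_k$ near the center of $Q_k$ that lies in a single element for all $H$.

Take $\psi_k\in C_c^\infty(B_k)$ with $\|\nabla\psi_k\|=1$, odd in each coordinate about the center of $B_k$. Mollifying $[\Delta\psi_k-\psi_k]^{1/\alpha}$ gives $\beta_k\in C_c^\infty(B_k)$ with the same symmetries and

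$$\big\|[\beta_k]^\alpha-(\Delta\psi_k-\psi_k)\big\|_{L^\infty(\Omega)}\le1/k.$$

Let $\eta_k>0$ tend to zero so fast that the following series converge absolutely in $C^2(\bar\Omega)$, that $|\bar y|\le1$, and that (7.1) below holds:

$$\bar y:=\sum_k\eta_k^{1/\alpha}\beta_k,\qquad\bar p:=p_0+\sum_k\eta_k\psi_k.$$

Set

$$f:=-\Delta\bar y+g(\bar y),\qquad y_\Omega:=\bar y+\Delta\bar p-g'(\bar y)\bar p,\qquad a_0:=\mathtt a-f,\qquad\mathtt b:=\mathtt a+\kappa,$$

with $\kappa\in(0,1]$ to be fixed. The state equation reads $-\Delta y+g(y)=f+u-\mathtt a$. By (3.1), the adjoint states of all admissible controls are bounded by some $M\ge1$ independent of $\mathtt a$ and $\kappa$.

Take $\mathtt a:=M+1$. Then $j'(u)=p+u\ge1$ for every admissible $u$. Consequently $\bar u:=\mathtt a$ satisfies

$$j(u)-j(\bar u)\ge\|u-\bar u\|_{L^1(\Omega)}\ge\|u-\bar u\|^2\qquad\forall u\in\mathbb U_{ad}.$$

Its state and adjoint state are $\bar y$ and $\bar p$.

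*Step 2: removing one bump.* Let $Y_k:=\bar y-\eta_k^{1/\alpha}\beta_k$ and $P_k:=\bar p-\eta_k\psi_k$. These functions are bounded in $C^2(\bar\Omega)$ and equal $0$ and $1$, respectively, on $Q_k$. Also $|P_k|\le M$. Define $f_k$ and $y_{\Omega,k}$ from $(Y_k,P_k)$ by the formulas of Step 1. Then

$$f-f_k=\eta_k^{1/\alpha}(\beta_k-\Delta\beta_k)+\eta_k^{1+1/\alpha}\frac{|\beta_k|^{1+\alpha}}{1+\alpha},$$

$$y_\Omega-y_{\Omega,k}=\eta_k^{1/\alpha}\beta_k+\eta_k\big(\Delta\psi_k-\psi_k-[\beta_k]^\alpha\big)-\eta_k^2[\beta_k]^\alpha\psi_k.$$

Let $\mathscr T_k$ be the mesh of Step 1 with $H=H_k:=\eta_k^{2/\alpha}$. By symmetry, $\beta_k-\Delta\beta_k$ is orthogonal to affine functions, and hence to $\mathbb V(\mathscr T_k)$. For sufficiently small $\eta_k$, we therefore have

$$\|f-f_k\|+\|y_\Omega-y_{\Omega,k}\|=o(\eta_k),\qquad\sup_{0\ne w\in\mathbb V(\mathscr T_k)}\frac{|(f-f_k,w)|}{\|w\|}=o(\eta_k^{1/\alpha}).\tag{7.1}$$

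*Step 3: the discrete solution.* The interpolation errors of $Y_k$ and $P_k$ in $V$ are $O(H_k)$. Céa's argument, (7.1), and the Hölder continuity of $g'$ give

$$\|\nabla(y_k-Y_k)\|\lesssim\|u_k-\mathtt a\|+o(\eta_k^{1/\alpha}),\qquad\|\nabla(p_k-P_k)\|\lesssim\|y_k-Y_k\|^\alpha+o(\eta_k).$$

The control $u_k=\Pi(-\pi_{\mathscr T_k}p_k)$ can exceed $\mathtt a$ only where $|\pi_{\mathscr T_k}(p_k-P_k)|\ge1$. Likewise, $\tilde u_k$ can exceed $\mathtt a$ only where $|p_k-P_k|\ge1$. Since $V\hookrightarrow L^{2/\alpha}(\Omega)$,

$$\|u_k-\mathtt a\|+\|\tilde u_k-\mathtt a\|\lesssim\kappa\|\nabla(p_k-P_k)\|^{1/\alpha}.$$

The hidden constants in these three estimates do not depend on $\kappa$. Fixing $\kappa$ small and combining them, we obtain

$$\|\nabla(p_k-P_k)\|=o(\eta_k),\qquad\|\nabla(y_k-Y_k)\|+\|u_k-\mathtt a\|+\|\tilde u_k-\mathtt a\|=o(\eta_k^{1/\alpha}).\tag{7.2}$$

In particular, $\mathbf z_k\to\bar{\mathbf z}$ and $\|\nabla(\bar p-p_k)\|=(1+o(1))\eta_k$.

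*Step 4: the estimator.* By (7.2), $\mathcal E_{ct}=o(\eta_k)$. By (7.1) and (7.2), the element residuals differ from $-\Delta Y_k$ and $-\Delta P_k$ by $o(\eta_k)$ in $L^2(\Omega)$. These Laplacians are bounded and vanish on $Q_k$, so they contribute $O(H_k)$ to the estimator. By the scaled trace inequality, the jump terms are bounded by a multiple of

$$\|\nabla(y_k-Y_k)\|+\|\nabla(p_k-P_k)\|+H_k.$$

Hence $\mathcal E_{ocp}(\mathbf z_k)=o(\eta_k)$. ∎

### 7.1. Conclusions

- Under (T), (S), and (Q), the residual estimator is reliable in an $L^2$ neighborhood of the solution, with no maximum norm information on the discrete variables.
- Lipschitz continuity of $g$ suffices on levels that the state crosses transversally. On a level where the state is flat, $C^{1,\alpha}$ regularity does not suffice for any $\alpha<1$.
- Like the second order condition, (T) is a hypothesis on the exact solution. We have shown that it cannot be dropped, but not that it is necessary in each instance. Efficiency estimates are not addressed here.
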